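# On the Cost of Preserving Strong Equivalence from Logic Programming to Abstract Argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong equivalence allows one part of a nonmonotonic knowledge base to be exchanged for another, and the usual translation from logic programs to argumentation frameworks does not preserve it. Buraglio, Dvořák and Woltran recently repaired this for atomic programs by replacing union with a new update, Rule Refinement. In this paper, we ask whether one could change the translation instead. We consider all translations into Dung-style frameworks, with auxiliary arguments allowed, that respect stable semantics, commute with updates, and preserve and reflect strong equivalence. For programs over $n$ atoms updated by union, the least number of arguments is $\Theta(\sqrt{n2^n})$ for atomic programs and $(1+o(1))2^n$ for normal programs. For programs with at most one rule per head updated by Rule Refinement, it is $n$ in the atomic case, but rises to $\Theta(\sqrt{n!})$ once positive body atoms are allowed. Over an infinite vocabulary, only the atomic Rule Refinement case admits such a translation. Collective attacks remove the blow-up in size for atomic programs, but not for normal ones.

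**Keywords:** Strong Equivalence · Abstract Argumentation · Logic Programming · Succinctness

## 1 Introduction

Translations between formalisms are a basic tool in Knowledge Representation and Reasoning. In a static setting, a translation only has to preserve the solutions of a knowledge base. When knowledge bases grow, one also wants to translate new information separately and add it to what has already been translated. Moreover, knowledge bases that behave alike under all updates, i.e. strongly equivalent ones [13, 16], should still do so after translation.

In this paper, we study these requirements for logic programs (LPs) under stable model semantics [9] and argumentation frameworks (AFs) under stable semantics [5]. The two are closely related. Programs that are *atomic* (no positive body atoms) and *h-unique* (at most one rule per head) can be read directly as AFs [4, 5].

Buraglio, Dvořák and Woltran [3] showed that this reading does not preserve strong equivalence. They kept the translation and changed the update: under their *Rule Refinement*, rules with the same head are merged by joining their bodies. Updates and strong equivalence then agree on both sides. This leaves open whether the mismatch belongs to the two formalisms or only to one translation between them. The next example shows what any other translation would have to achieve.

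**Example 1.** An alarm must sound ($a$) whenever some sensor fails to report that its room is safe ($b_i$). Installing sensor $i$ adds the program
$$Q_i=\{a\gets \mathtt{not}\,b_i.\}.$$
During a drill, the alarm sounds unconditionally: $T=\{a\gets.\}$. Each $Q_i$ is then redundant, since $T\cup Q_i$ is strongly equivalent to $T$.

The usual translation turns $Q_i$ into an attack from $b_i$ on $a$, which is not redundant at all. A better translation $\tau$ must make $\tau(T)\cup\tau(Q_i)$ strongly equivalent to $\tau(T)$. However, AFs admit very little redundancy, so $\tau(T)$ must essentially contain $\tau(Q_i)$ already. The image of a single fact has to anticipate every sensor that may ever be installed.

In this work, we determine what this anticipation costs. We call a translation an *embedding* if it has the three properties established in [3]: it respects solutions, updates and strong equivalence. We allow arbitrary auxiliary arguments and arbitrary computation. For programs over $n$ atoms, the least number of arguments used by an embedding is as follows.

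| | union | Rule Refinement (h-unique programs) |
|---|---|---|
| atomic | $\Theta(\sqrt{n2^n})$ (Theorem 2) | $n$ (from [3]) |
| normal | $(1+o(1))\,2^n$ (Theorem 3) | $\Theta(\sqrt{n!})$ (Theorem 4) |

The lower bounds are unconditional. Each already applies to the image of one program with $n$ rules of at most one body literal each.

Thus union can be kept, but only at exponential cost, which justifies the change of update in [3]. The restriction to atomic programs turns out to be just as important. With positive body atoms, Rule Refinement is *more* expensive than union, although we apply it to far fewer programs. We further show that the three expensive cases have no embedding over an infinite vocabulary, and we examine whether claims or collective attacks help.

## 2 Preliminaries

*Logic Programming.* A (normal) program is a finite set of rules $r$ of the form
$$c\gets a_1,\dots,a_k,\mathtt{not}\,b_1,\dots,\mathtt{not}\,b_m.$$
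Here $head(r)=c$ is an atom, $pos(r)=\{a_1,\dots,a_k\}$ and $neg(r)=\{b_1,\dots,b_m\}$. Bodies are sets of literals, and $head(P)$ is the set of heads of $P$. A program is *atomic* if $pos(r)=\emptyset$ for all its rules, and *h-unique* if no two rules share a head.

The reduct of $P$ is $P^Y=\{head(r)\gets pos(r).\mid r\in P,\ neg(r)\cap Y=\emptyset\}$. A set $Y$ is an *answer set*, $Y\in AS(P)$, if it is the least model of $P^Y$.

For h-unique $P$ and $Q$, the *Rule Refinement* update $P\uplus Q$ has one rule for each $a\in head(P)\cup head(Q)$. Its body is the union of the bodies that $P$ and $Q$ have for $a$. This is the operator of [3], which we also apply to non-atomic programs.

*Abstract Argumentation.* We fix a universe $\mathcal U$ containing all atoms and infinitely many further elements. An AF is a pair $F=(A,R)$ of finite sets $A\subseteq\mathcal U$ and $R\subseteq\mathcal U\times A$. Following [3], an attack may be *ungrounded*, i.e. have its source outside $A$. An argument *occurs* in $F$ if it belongs to $A$ or is the source of an attack.

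A set $S$ *attacks* $y$ if $(x,y)\in R$ for some $x\in S$. It *has a conflict* if it attacks one of its members. A set $E\subseteq A$ is *stable*, $E\in stb(F)$, if it has no conflict and attacks every element of $A\setminus E$. Unions of AFs are taken componentwise.

*Strong Equivalence.* For AFs, $F\equiv_s G$ means that $stb(F\cup H)=stb(G\cup H)$ for all AFs $H$. For programs, $P\equiv_s Q$ means that $AS(P\cup R)=AS(Q\cup R)$ for all programs $R$.

Let $P$ be a program over a set $V$ of atoms. A pair $(X,Y)$ with $X\subseteq Y\subseteq V$ is an *SE-model* of $P$ if both $X$ and $Y$ are models of $P^Y$. Clearly $SE(P\cup Q)=SE(P)\cap SE(Q)$. Further, $Y\in AS(P)$ iff $(Y,Y)$ is the one and only SE-model with second component $Y$.

**Proposition 1 ([13, 17]).** *For programs $P$ and $Q$ over $V$, $P\equiv_s Q$ iff $SE(P)=SE(Q)$.*

**Definition 1.** A *setting* $(\Pi,\oplus)$ is a class of programs with an update operator. For $P,Q\in\Pi$ we write $P\approx Q$ if $AS(P\oplus R)=AS(Q\oplus R)$ for all $R\in\Pi$.

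We consider four settings: atomic programs $(\Lambda,\cup)$, normal programs $(\Lambda^+,\cup)$, h-unique atomic programs $(\Xi,\uplus)$, and h-unique normal programs $(\Xi^+,\uplus)$. Unless stated otherwise, $V$ is a set of $n\ge2$ atoms. Proofs are given in the appendix.

## 3 From Logic Programming to Abstract Argumentation, with Updates

In this section we introduce embeddings. We then develop one tool for lower bounds and one for upper bounds.

### 3.1 Embeddings

**Definition 2.** An *embedding* of $(\Pi,\oplus)$ over $V$ is a map $\tau$ from the programs in $\Pi$ over $V$ to AFs such that, for all such programs $P$ and $Q$:

- **(E1)** $AS(P)=\{E\cap V\mid E\in stb(\tau(P))\}$;
- **(E2)** $\tau(P\oplus Q)\equiv_s\tau(P)\cup\tau(Q)$;
- **(E3)** $P\approx Q$ iff $\tau(P)\equiv_s\tau(Q)$.

The *size* of $\tau$ is the number of distinct arguments occurring in its images. The *cost* of a setting is the least size of an embedding, as a function of $n$.

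Notice that $\equiv_s$ is ordinary strong equivalence of AFs, so contexts may involve the auxiliary arguments.

For $P\in\Xi$, let $F_P$ have the arguments $head(P)$ and the attacks $(b,head(r))$ for $r\in P$ and $b\in neg(r)$. Proposition 7, Lemma 4 and Theorem 1 of [3] can be summarized as follows.

**Proposition 2 ([3]).** *The map $P\mapsto F_P$ is an embedding of $(\Xi,\uplus)$ over any finite or infinite $V$.*

Hence $(\Xi,\uplus)$ has cost $n$, since (E1) forces every atom to occur. In all four settings, dropping either (E2) or (E3) permits small translations.

**Proposition 3.** *Each of the four settings has a map satisfying (E1) and (E2), and a map satisfying (E1) and (E3), that send every program with $m$ rules to an AF with $O(n(n+m))$ arguments.*

### 3.2 From Absorption to Lower Bounds

The *items* of an AF are its arguments and its attacks. We say that $F=(A,R)$ *covers* an argument $x$ if $x\in A$, and *covers* an attack $(x,y)$ if $(x,y)\in R$ or $(x,x)\in R$. The following lemma recasts the stable kernel of Oikarinen and Woltran [16] in a form that distributes over union.

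**Lemma 1.** *Let $F$ and $G$ be AFs.*

1. *$F$ covers its own items, and $F\cup G$ covers an item iff $F$ or $G$ does.*
2. *If $F\equiv_s G$, then $F$ and $G$ cover the same items.*
3. *If $F$ covers every item of $G$, then $F\cup G\equiv_s F$.*

**Definition 3.** A program $P$ *absorbs* $Q$ if $P\oplus Q\approx P$. A sequence $(P_1,Q_1),\dots,(P_m,Q_m)$ is *separating* if no $P_i$ absorbs $Q_i$, but $P_i\oplus P_j$ absorbs $Q_i$ whenever $i<j$.

**Lemma 2.** *Let $\tau$ satisfy (E2) and (E3).*

1. *$P$ absorbs $Q$ iff $\tau(P)$ covers every item of $\tau(Q)$.*
2. *For a separating sequence of length $m$, the AFs $\tau(Q_1),\dots,\tau(Q_m)$ together have at least $m$ distinct items.*
3. *If $T$ absorbs $Q$, then every argument occurring in $\tau(Q)$ occurs in $\tau(T)$. Hence, if $T$ absorbs all $Q_i$ of a separating sequence of length $m$, and $N$ arguments occur in $\tau(T)$, then $N(N+1)\ge m$.*

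Under union, facts absorb many programs. Under Rule Refinement, positive cycles play this role. Draw an edge from the head of each rule to each of its positive body atoms, and call an atom *dead* if a cycle can be reached from it.

**Lemma 3.** *Under union, a set $P$ of facts absorbs every $Q$ with $head(Q)\subseteq head(P)$. In $(\Xi^+,\uplus)$, a program $P$ absorbs every $Q$ whose heads are all dead in $P$.*

In particular, the programs
$$T_\cup=\{a\gets.\mid a\in V\}\qquad\text{and}\qquad T_\uplus=\{a\gets a.\mid a\in V\}$$
absorb all programs over $V$ in their settings. Every argument used by an embedding therefore occurs in the image of this one small program. We can now make Example 1 precise.

**Theorem 1.** *If $V$ is infinite, none of $(\Lambda,\cup)$, $(\Lambda^+,\cup)$ and $(\Xi^+,\uplus)$ has an embedding over $V$.*

### 3.3 From Tables to Upper Bounds

To match Lemma 2, an embedding has to store information in a constant fraction of all possible attacks, and its stable extensions must still be able to read that information. We arrange the attacks in a table, from which each extension selects one row and one column.

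A *feature* is a property $f$ of programs such that $P\oplus Q$ has $f$ iff $P$ or $Q$ has $f$. The constant properties *true* and *false* are features, and so are disjunctions of features.

**Definition 4.** A *table* consists of:

- disjoint, finite, non-empty sets $I$ of rows and $J$ of columns, with a set $O_x\subseteq V$ for each $x\in I\cup J$;
- for each cell $(i,j)$, a feature $v_{ij}$ (its *veto*) and features $f_{ij1},\dots,f_{ijd_j}$ (its *demands*), where $d_j$ depends only on the column;
- a feature $g_a$ for each $a\in V$.

The *value* of a cell is $Y_{ij}=V\setminus(O_i\cup O_j)$. A program *accepts* the cell if it lacks the veto, has all the demands, and has $g_a$ for all $a\in Y_{ij}$.

The table is *adequate* if, for all $P,Q\in\Pi$ over $V$, the answer sets of $P$ are exactly the values of the cells it accepts, and $P\approx Q$ holds iff $P$ and $Q$ agree on all features of the table.

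When describing a table, we take every unspecified feature to be *true*. Thus unused cells are never accepted, and short lists of demands are padded harmlessly.

**Lemma 4.** *An adequate table yields an embedding of size $2n+2+|I|+\sum_{j\in J}(1+d_j)$. Its images have no ungrounded attacks and satisfy $\tau(P\oplus Q)=\tau(P)\cup\tau(Q)$.*

## 4 Embeddings under Union

For $X\subseteq Y\subseteq V$, let $\mathit{out}(X,Y)$ be the property that $(X,Y)$ is not an SE-model. This is a feature with respect to union.

**Example 2.** For illustration, let $V=\{a\}$ and take one row and two columns. The first cell has value $\emptyset$ and veto $\mathit{out}(\emptyset,\emptyset)$. The second has value $V$, veto $\mathit{out}(V,V)$ and demand $\mathit{out}(\emptyset,V)$.

The program $\{a\gets\mathtt{not}\,a.\}$ has the first veto and lacks the demand, so it accepts no cell. Adding the fact $a\gets.$ supplies the demand, and the answer set $\{a\}$ appears.

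### 4.1 Atomic Programs

For atomic programs, only few of these features matter.

**Lemma 5.** *For atomic programs $P$ and $Q$ over $V$, the following are equivalent:*

1. *$P\equiv_s Q$.*
2. *$AS(P\cup R)=AS(Q\cup R)$ for every set $R$ of facts over $V$.*
3. *$P$ and $Q$ agree on $\mathit{out}(X,Y)$ whenever $|Y\setminus X|\le1$.*

In particular, $\approx$ coincides with $\equiv_s$ in $(\Lambda,\cup)$. There are $n2^{n-1}$ pairs with $|Y\setminus X|=1$. They yield a separating sequence, and they can also be packed into a balanced table.

**Theorem 2.** *The cost of $(\Lambda,\cup)$ is $\Theta(\sqrt{n2^n})$. Every embedding has size at least $\sqrt{n2^{n-1}}-1$.*

### 4.2 Normal Programs

For normal programs there are $3^n$ pairs $(X,Y)$ to consider, so one might expect a cost of about $3^{n/2}$. The true cost is larger. For $V$ to be an answer set, each of its proper subsets must be ruled out as a model of the reduct. We show that each subset needs its own *argument* for this purpose, so having enough attacks does not suffice.

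**Theorem 3.** *The cost of $(\Lambda^+,\cup)$ is at least $2^n-1$ and at most $2^n+O(2^{7n/8})$.*

The lower bound uses only rules with at most one body literal.

## 5 Rule Refinement Makes Positive Dependencies More Expensive

Rule Refinement lets every fact be overridden, which removes the obstacle of Example 1. With positive bodies it creates a new one: a positive cycle can never be repaired.

**Example 3.** The programs $P=\{a\gets.,\ b\gets a.\}$ and $P'=\{b\gets.,\ a\gets b.\}$ derive the same atoms in opposite orders. Neither absorbs $\{b\gets b.\}$. Their update $P\uplus P'=\{a\gets b.,\ b\gets a.\}$ does, since both atoms are dead.

Any two different derivation orders clash in this way, which gives a separating sequence of length $n!$. For the upper bound, we use features indexed by derivation orders. Let $\sigma=(\sigma_1,\dots,\sigma_k)$ list a possibly empty set $Y$ of atoms without repetition. A program $P\in\Xi^+$ has

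- $\mathit{def}_a$ if $a\in head(P)$;
- $\mathit{bad}_\sigma$ if, for some $i$, it has a rule $r$ with head $\sigma_i$ such that $pos(r)\not\subseteq\{\sigma_1,\dots,\sigma_{i-1}\}$ or $neg(r)\cap Y\ne\emptyset$;
- $\mathit{off}_{\sigma,a}$, for $a\notin Y$, if it has $\mathit{bad}_\sigma$, or has a rule $r$ with head $a$ such that $pos(r)\not\subseteq Y$ or $neg(r)\cap Y\neq\emptyset$.

Each of these is witnessed by a single head, or by a head together with one body literal. Hence all of them are features with respect to $\uplus$.

**Lemma 6.** *Let $P,Q\in\Xi^+$ be programs over $V$.*

1. *$Y\in AS(P)$ iff $Y\subseteq head(P)$ and, for some listing $\sigma$ of $Y$, $P$ lacks $\mathit{bad}_\sigma$ and has $\mathit{off}_{\sigma,a}$ for all $a\in head(P)\setminus Y$.*
2. *$P\approx Q$ iff $P$ and $Q$ agree on all features $\mathit{def}_a$, $\mathit{bad}_\sigma$ and $\mathit{off}_{\sigma,a}$ over $V$.*

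**Theorem 4.** *The cost of $(\Xi^+,\uplus)$ is $\Theta(\sqrt{n!})$. Every embedding has size at least $\sqrt{n!}-1$.*

The lower bound uses no negation. It eventually exceeds $c^n$ for every constant $c$, although an h-unique program can be described with $O(n^2)$ bits.

## 6 Embeddings into More Expressive Frameworks

Conditions (E2) and (E3) make sense for any kind of framework with a union operator. We consider two generalizations of AFs.

### 6.1 Well-Formed CAFs

As in [3], a *well-formed claim-augmented framework* (CAF) is a triple $(A,R^{\mathcal C},\gamma)$. The function $\gamma$ assigns a claim to each argument, and $R^{\mathcal C}$ is a set of attacks from claims to arguments. An argument $x$ attacks $y$ iff $(\gamma(x),y)\in R^{\mathcal C}$. The solutions are the sets $\gamma(E)$ for stable $E$, and strong equivalence refers to these. Union is componentwise, with a shared argument keeping its claim from the left operand. The *items* of a CAF are its arguments and claim-attacks.

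CAFs correspond to a second version of Rule Refinement in [3], in which rules carry identifiers. A rule with a new identifier is added. A rule with an existing identifier contributes its body to the rule of that identifier. For atomic programs, one argument per rule then suffices [3]. This does not extend to normal programs, and claims do not remove any of the previous blow-ups.

**Theorem 5.** *Let $\tau$ map programs over $V$ to well-formed CAFs and satisfy (E2) and (E3).*

1. *For $(\Lambda,\cup)$ and $(\Lambda^+,\cup)$, $\tau(T_\cup)$ has at least $n2^{n-1}$ items.*
2. *For $(\Xi^+,\uplus)$, $\tau(T_\uplus)$ has at least $n!$ items.*
3. *For normal programs under Rule Refinement with identifiers, and any $h\in V$, $\tau(\{1:h\gets h.\})$ has at least $2^{n-1}$ items.*

### 6.2 Collective Attacks

A *SETAF* [15] is a pair $(A,R)$ whose attacks have the form $(S,y)$ with $\emptyset\ne S\subseteq A$ and $y\in A$. A set $E$ attacks $y$ if $(S,y)\in R$ for some $S\subseteq E$. Stable extensions, union, strong equivalence, items and embeddings are defined as for AFs. Here the atomic and the normal case separate.

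**Theorem 6.** *For embeddings into SETAFs, the following hold.*

1. *$(\Lambda,\cup)$ has an embedding of size $2n+1$ in which $\tau(P)$ has at most $n+|P|$ attacks.*
2. *Every embedding of $(\Lambda^+,\cup)$ has at least $2^n-1$ arguments in $\tau(T_\cup)$.*
3. *For every embedding of $(\Xi^+,\uplus)$, there is an $a\in V$ such that $\tau(\{a\gets a.\})$ has at least $(n-1)!$ items.*

## 7 Discussion

In this paper, we asked whether the mismatch between strong equivalence in logic programming and in abstract argumentation can be removed by a better translation. Over a finite vocabulary it can, and we determined the cost up to a constant factor, or asymptotically exactly in the case of normal programs under union. Of our four settings, the one chosen in [3] is the only one with an embedding into AFs of polynomial size. The authors of [3] expect that normal programs can be handled by adding a support relation. Theorems 4–6 show that something beyond attacks, claim-attacks or collective attacks is indeed needed if embeddings are to have polynomial size.

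The closest work is [3], which treats specific translations and does not bound arbitrary ones. Baumann and Strass [2] characterize strong equivalence independently of a particular formalism. Strong equivalence of SETAFs is studied in [6]. Modular translations between argumentation semantics are studied in [7], and modular translations from argumentation into equilibrium logic in [8]. Janhunen [10] shows that positive body atoms cannot be eliminated by a polynomial, faithful and modular translation. His modules may not share auxiliary atoms. Ours may share auxiliary arguments, and Proposition 3 shows that modularity is then cheap; the cost arises only in combination with (E3). Static correspondences between programs and SETAFs are given in [1, 11]. The map in Theorem 6(1) follows the idea, used in [11], of treating negative assumptions as arguments, and our addition is that it is an embedding.

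Several proof ideas have familiar origins. Separating sequences are a variant of fooling sets [12]. Splitting a truth table into rows and columns goes back to circuit synthesis [14]. Proposition 3 uses the standard unrolling of a least fixpoint, and the programs in the lower bound of Theorem 3 adapt the distinguishing contexts of [13].

All our results concern stable semantics, and other semantics remain to be studied. The leading constants in Theorems 2 and 4 are open. Finally, our embeddings under union have one extension per answer set, whereas the one in Theorem 4 may have several. We do not know whether a one-to-one embedding of size $O(\sqrt{n!})$ exists.

## A Omitted Proofs

**Proof of Proposition 3.** Let $\tau(P)$ have the arguments $a$ and $\bar a_0,\dots,\bar a_n$ for $a\in V$, and $r_1,\dots,r_n$ for $r\in P$. Under union, $r_t$ is named by the pair $(r,t)$. Under $\uplus$, it is named by $(head(r),t)$. The attacks are:

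- $(\bar b_{t-1},r_t)$ for $b\in pos(r)$, and $(c,r_t)$ for $c\in neg(r)$;
- $(r_t,\bar a_t)$ for $a=head(r)$;
- $(\bar a_n,a)$ for $a\in V$.

By construction, $\tau(P\oplus Q)=\tau(P)\cup\tau(Q)$.

Outside $V$ the framework is acyclic. Hence, once $Y=E\cap V$ is fixed, the stability conditions for the remaining arguments determine the rest of $E$. By induction on $t$, we have $\bar a_t\notin E$ iff $a$ is derived from $P^Y$ within $t$ steps. The stability condition for the arguments in $V$ then says that $Y$ is the least model of $P^Y$. This proves (E1).

For the second map, fix in each $\approx$-class a program over $V$ with the fewest rules, and send the whole class to its image under $\tau$. Conditions (E1) and the forward direction of (E3) are immediate. The images have no self-attacks, so strongly equivalent images are equal by Lemma 1(2). As $\tau$ is injective, the backward direction follows. ∎

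**Proof of Lemma 1.** We write an attack $(x,y)$ as $(\{x\},y)$. Then $F$ covers $(S,y)$ iff $S$ has a conflict in $F$ or attacks $y$ in $F$. We take this as the definition of covering for SETAFs, and the proof below applies to them as well.

(1) Whether an item is covered is witnessed by a single argument or attack, and every item witnesses itself.

(2) Fix an item. Let $D$ be a finite set containing all arguments that occur in $F$, in $G$ or in the item, and let $z\notin D$. For $Z\subseteq D$, put
$$H_Z=(D\cup\{z\},\ \{(z,d)\mid d\in D\setminus Z\}).$$

Suppose the item is an argument $x$, and let $H$ be $H_{\{x\}}$ without $x$. Then $\{z\}$ is stable in $F\cup H$ iff $x$ is not an argument of $F$.

Suppose the item is $(S,y)$. Then $S\cup\{z\}$ is stable in $F\cup H_S$ iff $S$ has no conflict in $F$. This decides covering if $S$ has a conflict or $y\in S$. Otherwise, $S\cup\{z\}$ is stable in $F\cup H_{S\cup\{y\}}$ iff $S$ attacks $y$ in $F$. The same tests apply to $G$, with the same outcomes.

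(3) For any $H$, the frameworks $F\cup H$ and $F\cup G\cup H$ have the same arguments. A set with a conflict in the former has one in the latter. Let $E$ have no conflict in $F\cup H$, and let $(S,y)$ be an attack of $G$ with $S\subseteq E$. Since $F$ covers $(S,y)$ and $S$ has no conflict in $F$, the set $S$ attacks $y$ in $F$. Thus $E$ attacks the same arguments in both frameworks, and their stable extensions coincide. ∎

**Proof of Lemma 2.** (1) By (E2) and (E3), $P$ absorbs $Q$ iff $\tau(P)\cup\tau(Q)\equiv_s\tau(P)$. By Lemma 1, this holds iff $\tau(P)$ covers every item of $\tau(Q)$.

(2) By (1), choose an item $e_i$ of $\tau(Q_i)$ that $\tau(P_i)$ does not cover. Let $i<j$. Then $\tau(P_i\oplus P_j)$ covers $e_i$. By (E2) and Lemma 1, $\tau(P_i)$ or $\tau(P_j)$ covers $e_i$, so $\tau(P_j)$ does. Since $\tau(P_j)$ does not cover $e_j$, we get $e_i\ne e_j$.

(3) If $\tau(T)$ covers an argument $x$, or an attack with source $x$, then $x$ occurs in $\tau(T)$. With (1), this gives the first claim. Only $N+N^2$ items can be formed from $N$ arguments, so the second claim follows from (2). ∎

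**Proof of Lemma 3.** If $P$ is a set of facts and $head(Q)\subseteq head(P)$, then both components of any SE-model of $P$ contain all heads of $Q$. Hence $SE(P\cup Q)=SE(P)$, and Proposition 1 applies.

For the second claim, let $D$ be the set of atoms that are dead in $P$, and let $R\in\Xi^+$. In both $P\uplus R$ and $P\uplus Q\uplus R$, the unique rule for each atom of $D$ has a positive body atom in $D$. So no atom of $D$ belongs to the least model of any reduct, and these rules can be deleted without changing the answer sets. Since $head(Q)\subseteq D$, the remaining programs are identical. ∎

**Proof of Theorem 1.** Take distinct atoms $a,b_1,b_2,\ldots\in V$. Let $Q_i=\{a\gets\mathtt{not}\,b_i.\}$ and $P_i=Q_1\oplus\dots\oplus Q_{i-1}$, with $P_1=\emptyset$. For $i<j$, the program $P_i\oplus P_j=P_j$ absorbs $Q_i$.

The program $P_i$ does not absorb $Q_i$. Under union, add the facts $b_1,\dots,b_{i-1}$; then $a$ is derived only in the presence of $Q_i$. Under $\uplus$, update with $\{a\gets.,\ b_i\gets.\}$; then $a$ is derived only in the absence of $Q_i$.

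We thus have separating sequences of every length. By Lemma 3, all $Q_i$ are absorbed by $T=\{a\gets.\}$ under union, and by $T=\{a\gets a.\}$ under $\uplus$. Lemma 2(3), whose proof does not use that $V$ is finite, now contradicts the finiteness of $\tau(T)$. ∎

**Proof of Lemma 4.** The arguments of $\tau(P)$ are the atoms in $V$, the rows, the columns, an argument $s$, and the *tests* $t_0$, $t_a$ for $a\in V$, and $t_{jk}$ for $j\in J$ and $1\le k\le d_j$. Their number is as stated. The following attacks are always present:

- distinct rows attack each other, and distinct columns attack each other;
- each test attacks itself;
- each column $j$ attacks $t_0$ and all $t_{j'k}$ with $j'\ne j$;
- each $x\in I\cup J$ attacks $a$ and $t_a$ for all $a\in O_x$.

The remaining attacks depend on $P$:

- row $i$ attacks column $j$ iff $P$ has $v_{ij}$;
- row $i$ attacks $t_{jk}$ iff $P$ has $f_{ijk}$;
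- $s$ attacks $t_a$ iff $P$ has $g_a$.

By the definition of a feature, $\tau(P\oplus Q)=\tau(P)\cup\tau(Q)$, which gives (E2).

If $P$ and $Q$ agree on all features, then $\tau(P)=\tau(Q)$. If they disagree on one, their images differ in an attack whose source is self-attacking in neither. By Lemma 1(2), the images are then not strongly equivalent. Adequacy gives (E3).

For (E1), let $E$ be stable. It contains $s$ and no test. Rows are attacked only by rows, so $E$ contains exactly one row $i$. It must attack $t_0$, so it contains exactly one column $j$. An atom is in $E$ iff neither $i$ nor $j$ attacks it. Hence $E=\{s,i,j\}\cup Y_{ij}$.

Now consider any set of this form. It attacks all other rows, columns and atoms. It also attacks $t_0$, all $t_{j'k}$ with $j'\ne j$, and all $t_a$ with $a\notin Y_{ij}$. It has no conflict iff $P$ lacks $v_{ij}$. It attacks the remaining tests iff $P$ has all $f_{ijk}$ and all $g_a$ with $a\in Y_{ij}$. So it is stable iff $P$ accepts $(i,j)$, and adequacy gives (E1). ∎

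**Proof of Lemma 5.** The reduct $P^Y$ consists of facts; let $D_P(Y)$ be the set of their heads. Then $P$ has $\mathit{out}(X,Y)$ iff $D_P(Y)\not\subseteq X$. Clearly (1) implies (2).

Assume (2). After adding the atoms of $Y$ as facts, $Y$ is an answer set iff $D_P(Y)\subseteq Y$. So $P$ and $Q$ agree on $\mathit{out}(Y,Y)$. If they have this feature, they have every $\mathit{out}(X,Y)$. Otherwise, let $a\in Y$ and add the atoms of $Y\setminus\{a\}$ as facts. Now $Y$ is an answer set iff $a\in D_P(Y)$, i.e. iff $P$ has $\mathit{out}(Y\setminus\{a\},Y)$. This proves (3).

Finally, $D_P(Y)\subseteq X$ iff $D_P(Y)\subseteq Y$ and $D_P(Y)\subseteq Y\setminus\{a\}$ for all $a\in Y\setminus X$. So (3) implies $SE(P)=SE(Q)$, and hence (1). ∎

**Proof of Theorem 2.** *Lower bound.* List all pairs $(Y,a)$ with $a\in Y\subseteq V$ as $(Y_1,a_1),\dots,(Y_m,a_m)$, in order of non-decreasing $|Y|$. Here $m=n2^{n-1}$. Let $Q_i$ consist of the atomic rule with head $a_i$ and negative body $V\setminus Y_i$, and let $P_i=\bigcup_{k<i}Q_k$. For $i<j$, the program $P_i\cup P_j$ contains $Q_i$ and thus absorbs it.

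The rule of $Q_k$ survives in the reduct with respect to $Y_i$ iff $Y_i\subseteq Y_k$. For $k<i$, this forces $Y_k=Y_i$ and $a_k\in Y_i\setminus\{a_i\}$. Hence $(Y_i\setminus\{a_i\},Y_i)$ is an SE-model of $P_i$ but not of $Q_i$, so $P_i$ does not absorb $Q_i$. The sequence is separating. Lemma 2(3), applied to $T_\cup$, gives $N(N+1)\ge n2^{n-1}$.

*Upper bound.* Partition $V$ into $V_1$ and $V_2$ with $|V_1|=\lceil(n+\log_2n)/2\rceil$. Take a row for each $Z_1\subseteq V_1$, with $O=V_1\setminus Z_1$, and a column for each $Z_2\subseteq V_2$, with $O=V_2\setminus Z_2$ and $d=n$.

Each $Y\subseteq V$ is the value of exactly one cell. Give this cell the veto $\mathit{out}(Y,Y)$ and the demands $\mathit{out}(Y\setminus\{a\},Y)$ for $a\in Y$. It is accepted iff $D_P(Y)=Y$, i.e. iff $Y\in AS(P)$. By Lemma 5, the table is adequate. Lemma 4 gives size
$$2n+2+2^{|V_1|}+(n+1)2^{|V_2|}=O(\sqrt{n2^n}).\qquad∎$$

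**Proof of Theorem 3.** *Lower bound.* For $X\subsetneq V$, let
$$P_X=\{a\gets\mathtt{not}\,a.\mid a\in V\}\cup\{a\gets.\mid a\in X\}\cup\{a\gets b.\mid a,b\in V\setminus X\}.$$
The first group of rules forces the second component of every SE-model to be $V$. The models of $(P_X)^V$ within $V$ are $X$ and $V$. So $SE(P_X)=\{(X,V),(V,V)\}$. Consequently $P_X$ has no answer set, while $P_X\cup P_{X'}\equiv_s T_\cup$ whenever $X\ne X'$.

Let $\tau$ be an embedding. Write $F_X=\tau(P_X)$, and let $A$ be the argument set of $\tau(T_\cup)$. By (E1), $\tau(T_\cup)$ has a stable extension $E$, and no $F_X$ has one. For $X\ne X'$, (E2) and (E3) give $F_X\cup F_{X'}\equiv_s\tau(T_\cup)$. Hence $F_X\cup F_{X'}$ has argument set $A$, by Lemma 1(2), and $E$ is stable in it. In particular, the arguments of $F_X$ lie in $A$, and $E$ has no conflict in $F_X$.

Say that $F_X$ *settles* $d\in A$ if either $d\in E$ and $d$ is an argument of $F_X$, or $d\notin E$ and $E$ attacks $d$ in $F_X$. If $F_X$ settled all of $A$, then $E$ would be stable in $F_X$. So we can choose some $d_X\in A$ that $F_X$ does not settle.

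For $X\neq X'$, the set $E$ is stable in $F_X\cup F_{X'}$, so each $d\in A$ is settled by $F_X$ or by $F_{X'}$. Hence $d_X\ne d_{X'}$, and $|A|\ge2^n-1$.

*Upper bound.* Call $Y\subseteq V$ *large* if $|Y|>3n/4$. Since $\sum_{Y\subseteq V}3^{|Y|}=4^n$, there are at most $(4/3^{3/4})^n\le2^{7n/8}$ large sets. Partition $V$ into $V_1$ and $V_2$ with $|V_1|=\lceil7n/8\rceil$. The table has:

- a row for each $Z_1\subseteq V_1$, with $O=V_1\setminus Z_1$;
- a column for each $Z_2\subseteq V_2$, with $O=V_2\setminus Z_2$ and $d=2^{\lfloor3n/4\rfloor}$;
- an additional row for each large $Y$, with $O=V\setminus Y$;
- one additional column $*$, with $O=\emptyset$ and $d=2^n-1$.

Assign each large $Y$ to the cell in its own row and column $*$. Assign every other $Y$ to the cell $(Y\cap V_1,Y\cap V_2)$. In both cases the cell has value $Y$. Give it the veto $\mathit{out}(Y,Y)$ and the $2^{|Y|}-1$ demands $\mathit{out}(X,Y)$ for $X\subsetneq Y$.

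This cell is accepted iff $Y\in AS(P)$. Every feature $\mathit{out}(X,Y)$ appears, so the table is adequate by Proposition 1. Lemma 4 gives size at most
$$2n+2+2^{\lceil 7n/8\rceil}+2^{7n/8}+2^{n/8}(1+2^{3n/4})+2^n=2^n+O(2^{7n/8}).\qquad∎$$

**Proof of Lemma 6.** (1) Let $Y\in AS(P)$. Then $Y\subseteq head(P)$. Let $\sigma$ list $Y$ in an order of derivation from $P^Y$. Each $\sigma_i$ is derived by its only rule, so $P$ lacks $\mathit{bad}_\sigma$. Every rule with head $a\notin Y$ has a body that is false in $Y$, so $P$ has $\mathit{off}_{\sigma,a}$.

Conversely, assume the stated conditions. Each $\sigma_i$ has a rule, and as $P$ lacks $\mathit{bad}_\sigma$, induction on $i$ shows that $\sigma_i$ lies in the least model of $P^Y$. Again because $P$ lacks $\mathit{bad}_\sigma$, the features $\mathit{off}_{\sigma,a}$ say that all rules with heads outside $Y$ have bodies false in $Y$. Thus $Y$ is a model of $P^Y$, and hence the least one.

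(2) ($\Rightarrow$) We read off each feature from answer sets under suitable updates. For a listing $\sigma=(\sigma_1,\dots,\sigma_k)$ of $Y\subseteq V$, let
$$R_\sigma=\{\sigma_1\gets.\}\cup\{\sigma_i\gets\sigma_{i-1}.\mid 1<i\le k\}\cup\{b\gets b.\mid b\in V\setminus Y\},$$
omitting the first rule if $k=0$. This program has a rule for every atom of $V$. It lacks $\mathit{bad}_\sigma$, has $\mathit{bad}_\rho$ for every other listing $\rho$ of $Y$, and has $\mathit{off}_{\sigma,a}$ for all $a\in V\setminus Y$. By (1), $Y\in AS(P\uplus R_\sigma)$ iff $P$ lacks $\mathit{bad}_\sigma$.

For $a\in V\setminus Y$, obtain $R_{\sigma,a}$ from $R_\sigma$ by replacing $a\gets a.$ with $a\gets.$ By (1), $Y\in AS(P\uplus R_{\sigma,a})$ iff $P$ lacks $\mathit{bad}_\sigma$ and has $\mathit{off}_{\sigma,a}$. Since $\mathit{bad}_\sigma$ implies $\mathit{off}_{\sigma,a}$, the two tests determine $\mathit{off}_{\sigma,a}$.

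For $\mathit{def}_a$, let $R=\{b\gets b.\mid b\in V\setminus\{a\}\}$ and compare $P\uplus R$ with $P\uplus(R\cup\{a\gets.\})$. If $a\in head(P)$, these programs are equal. Otherwise their unique answer sets are $\emptyset$ and $\{a\}$, respectively.

($\Leftarrow$) Let $R\in\Xi^+$ be a program over a finite set $V'\supseteq V$. Let $\sigma$ be a listing over $V'$, and let $\sigma'$ be its restriction to $V$. For programs over $V$:

- $\mathit{bad}_\sigma$ is equivalent to $\mathit{bad}_{\sigma'}$;
- $\mathit{off}_{\sigma,a}$ is equivalent to $\mathit{off}_{\sigma',a}$ if $a\in V$, and to $\mathit{bad}_{\sigma'}$ otherwise;
- $\mathit{def}_a$ fails if $a\notin V$.

So $P$ and $Q$ agree on all these features over $V'$, and therefore so do $P\uplus R$ and $Q\uplus R$. By (1), they have the same answer sets. ∎

**Proof of Theorem 4.** *Lower bound.* For each listing $\pi$ of $V$, let
$$P_\pi=\{\pi_1\gets.\}\cup\{\pi_i\gets\pi_{i-1}.\mid1<i\le n\},\qquad Q_\pi=\{\pi_n\gets\pi_n.\}.$$
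The set $V$ is an answer set of $P_\pi$ but not of $P_\pi\uplus Q_\pi$. So $P_\pi$ does not absorb $Q_\pi$.

Let $\rho\ne\pi$. Some two atoms appear in opposite orders in $\pi$ and $\rho$, so $P_\pi\uplus P_\rho$ has a positive cycle. As $\pi_n$ reaches every atom, it is dead. By Lemma 3, $P_\pi\uplus P_\rho$ absorbs $Q_\pi$.

The $n!$ pairs $(P_\pi,Q_\pi)$, in any order, thus form a separating sequence. Lemma 2(3), applied to $T_\uplus$, gives $N(N+1)\ge n!$.

*Upper bound.* Take $p=\lceil\sqrt{n!}\rceil$ rows, each with $O=\emptyset$. For each pair $Y\subseteq H\subseteq V$, take $\lceil|Y|!/p\rceil$ columns with $O=V\setminus Y$ and $d=|H\setminus Y|$. Assign the listings of $Y$ to distinct cells of these columns. The cell of $\sigma$ gets the veto
$$\mathit{bad}_\sigma\vee\bigvee_{a\in V\setminus H}\mathit{def}_a$$
and the demands $\mathit{off}_{\sigma,a}$ for $a\in H\setminus Y$. Finally, put $g_a=\mathit{def}_a$.

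Such a cell has value $Y$. It is accepted iff $Y\subseteq head(P)\subseteq H$, the program lacks $\mathit{bad}_\sigma$, and it has $\mathit{off}_{\sigma,a}$ for all $a\in H\setminus Y$. By Lemma 6(1), every accepted cell has an answer set as its value, and every answer set arises with $H=head(P)$.

Each non-constant feature of the table is a disjunction of features from Lemma 6(2). Each of the latter appears in the table, either as some $g_a$ or in a column with $H=V$. So the table is adequate.

Grouping the pairs $(Y,H)$ by $k=n-|Y|$, we obtain
$$\sum_{j}(1+d_j)\le\sum_{k=0}^n\binom nk2^k(k+1)\Big(\frac{(n-k)!}{p}+1\Big)\le\frac{n!}{p}\sum_{k\ge0}\frac{(k+1)2^k}{k!}+(n+1)3^n.$$
The series equals $3e^2$, and $(n+1)3^n=O(\sqrt{n!})$. Lemma 4 thus gives size $O(\sqrt{n!})$. ∎

**Proof of Theorem 5.** Strongly equivalent well-formed CAFs $\mathcal F$ and $\mathcal G$ have the same items. This is part of Corollary 1 in [3], and we include a direct argument.

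Let $D$ be the set of all arguments of $\mathcal F$ and $\mathcal G$, and fix $x\in D$. Let $\mathcal H$ consist of the arguments in $D$, all with a new claim $\xi$, and a new argument whose new claim $\zeta$ attacks $D\setminus\{x\}$. Then $\xi$ appears in a solution of $\mathcal F\cup\mathcal H$ iff $x$ is not an argument of $\mathcal F$. So $\mathcal F$ and $\mathcal G$ have the same arguments.

Next, $\mathcal F\cup\mathcal H$ has no solution if $x$ attacks itself in $\mathcal F$, and otherwise has the single solution $\{\zeta,\gamma_{\mathcal F}(x)\}$. So either $x$ attacks itself in both CAFs, or it does so in neither and has the same claim $c_0$ in both. For a claim $c$ occurring in $\mathcal F$ or $\mathcal G$, add to $\mathcal H$ a new unattacked argument with claim $c$. In the first case, a solution now exists iff $c$ attacks $x$. In the second case, for $c\ne c_0$, the solution omits $c_0$ iff $c$ attacks $x$. Hence the claim-attacks coincide too.

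Let a CAF cover exactly its own items. Then Lemma 1 holds for CAFs: part (2) was just shown, and in part (3) we even have $\mathcal F\cup\mathcal G=\mathcal F$. Parts (1) and (2) of Lemma 2 follow as before. Thus, if $T$ absorbs all $Q_i$ of a separating sequence of length $m$, then $\tau(T)$ has at least $m$ items. Claims (1) and (2) follow from the sequences in the proofs of Theorems 2 and 4.

For (3), let $W=V\setminus\{h\}$ and $Q=\{1:h\gets h.\}$. For $X\subseteq W$, let $P_X$ consist of one rule with identifier $1$, head $h$, positive body $X$ and negative body $W\setminus X$. Add the atoms of $X$ as facts with new identifiers. Then $h$ is derived from $P_X$, but not from $P_X$ updated by $Q$. So $P_X$ does not absorb $Q$.

For $X'\ne X$, updating $P_X$ by $P_{X'}$ puts both $b$ and $\mathtt{not}\,b$ into the body of rule $1$, for some atom $b$. This persists under all further updates. Such a rule excludes no SE-model, so it never affects the answer sets. Hence the updated program absorbs $Q$. The $2^{n-1}$ pairs $(P_X,Q)$ form a separating sequence, and Lemma 2(2) gives the claim. ∎

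**Proof of Theorem 6.** (1) Let $\tau(P)$ have the argument $s$, and the arguments $a$ and $\bar a$ for $a\in V$. Its attacks are $(\{\bar a\},a)$ for $a\in V$, and the *rule attacks*
$$\big(\{s\}\cup\{\bar b\mid b\in neg(r)\},\ \overline{head(r)}\big)\qquad\text{for } r\in P.$$
Clearly $\tau(P\cup Q)=\tau(P)\cup\tau(Q)$.

For a set $E$ containing $s$, put $Y=\{a\in V\mid\bar a\notin E\}$. The rule attacks whose sources lie in $E$ hit exactly the arguments $\bar a$ with $a\in D_P(Y)$, where $D_P$ is as in the proof of Lemma 5. So $E$ is stable in $\tau(P)$ iff $s\in E$, $D_P(Y)=Y$ and $E\cap V=Y$. This proves (E1).

For (E3), suppose $P\equiv_sQ$. Let $H$ be a SETAF and $E$ a set of arguments of $\tau(P)\cup H$. There are three cases.

- If $s\notin E$, no rule attack has its source in $E$.
- If $s\in E$ and $D_P(Y)\not\subseteq Y$, then $D_Q(Y)\not\subseteq Y$ by Lemma 5. So $E$ has a conflict in both $\tau(P)\cup H$ and $\tau(Q)\cup H$.
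- Otherwise, Lemma 5 gives $D_P(Y)=D_Q(Y)$, so $E$ attacks the same arguments in both.

In each case, $E$ is stable in both frameworks or in neither. Hence $\tau(P)\equiv_s\tau(Q)$. Conversely, if $\tau(P)\equiv_s\tau(Q)$, then (E1) and (E2) give $AS(P\cup R)=AS(Q\cup R)$ for all sets $R$ of facts over $V$. Lemma 5 yields $P\equiv_sQ$.

(2) Lemma 1 was proved for SETAFs as well. The lower bound proof of Theorem 3 never uses that attacks have a single source, so it applies unchanged.

(3) Parts (1) and (2) of Lemma 2 depend only on Lemma 1, so they hold for SETAFs. In the separating sequence from the proof of Theorem 4, each $Q_\pi$ is one of the $n$ programs $\{a\gets a.\}$. Their images together have at least $n!$ items, so one of them has at least $(n-1)!$. ∎
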